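# Nonparametric discrimination of missing curves from a growing vicinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving window rule of Younso (2020) classifies a missing curve of a random field from the $l$ curves in a fixed vicinity. We ask how fast $l$ may grow if the rule is to reach the Bayes risk based on all the other curves. There is an obstruction that no amount of data removes. For Gaussian noise of rank $p$ and bandwidth $b$, it is governed by $lb^4$, and we find the critical value, with its exact constant, for labels determined by the complete image. With $n$ training sites, the largest vicinity that works for all mixing labels has $(4/p+o(1))\log n/\log\log n$ sites. For independent curves we find the critical mixing exponent in every separable metric space. Finally, no growth is slow enough for all fields, even 1-dependent ones.

*Key words and phrases.* Bayes rule, functional data, missing curve, moving window rule, random field, consistency.

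## 1 Introduction

Every pixel of a hyperspectral image carries a curve, and a failed sensor leaves pixels with no curve at all. Younso (2020) labels such a site from the $l$ curves in a vicinity $\nu$ around it. The training sites whose vicinities carry the same curves, up to a bandwidth $b$, take a majority vote. That paper proves consistency for fields on $\mathbb Z^N$ with mixing rate $t^{-\theta}$, $\theta>2N$, under a condition on covering numbers. It builds on Abraham, Biau and Cadre (2006) for independent curves, and on Biau and Cadre (2004) and Younso (2017) for finite-dimensional fields. In these spatial results, as in the work of Levina and Bickel (2006) on textures, the vicinity is fixed. The limiting risk $L^*(\nu)$ is then in general larger than the Bayes risk $L^*_\infty$ based on all the other curves. It is natural to let the vicinity grow with the sample, and we ask how fast it may grow.

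One might expect the only constraint to be that the windows contain enough data. We show that there is a second constraint, which does not involve the sample size. The vicinities that vote are not distributed like typical vicinities. With Gaussian noise, they look as if white noise with variance of order $b^2$ had been subtracted from them. Over $l$ sites this discrepancy accumulates, and the vote passes to an event of probability about $\exp(-\gamma lb^4)$, for an explicit $\gamma$. The mixing condition prevents the labels from reacting to this event only while its probability exceeds $r^{-\theta}$, where $r$ is the radius of the vicinity. This leads to the boundary
$$\gamma\, lb^4=\theta\log r .$$

For time series, Morvai, Yakowitz and Györfi (1996) let the past grow by using nested quantizers. Kernel estimates of infinite order have been studied under continuity conditions on the regression function (Linton and Sancetta (2009), Hong and Linton (2016)). We impose no such condition. The closest work on the obstruction comes from analysis. Preiss (1981) showed that the density theorem can fail for a Gaussian measure on a Hilbert space, and Wang et al. (2026) characterized the Gaussian measures for which it holds. The idea that a rare set can fill most balls is taken from this line of work, which involves neither stationarity nor mixing. We know of no earlier necessary condition of the present kind on a growing vicinity.

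Section 2 defines the rule. Section 3 states the assumptions, four lemmas and the main results. Section 4 gives examples, and Section 5 contains the proofs.

## 2 Moving window rule with a growing vicinity

Let $(\mathcal E,d)$ be a separable metric space of curves and $\{X_i\}_{i\in\mathbb Z^N}$ a strictly stationary field in $\mathcal E$. A *labelling* is a $\{0,1\}$-valued field $\{Y_i\}$ such that $\{(X_i,Y_i)\}$ is strictly stationary. Distances between sites are measured in the maximum norm. Put
$$\Lambda_r=\{i:|i|\le r\},\qquad \nu_r=\Lambda_r\setminus\{0\},\qquad X_G=(X_i)_{i\in G}.$$

A *schedule* consists of deterministic integers $r=r_n\to\infty$ and positive numbers $b=b_n\to0$. We usually omit the index $n$, and write $\nu=\nu_r$, $l=|\nu|$ and $X_{(i)}=X_{i+\nu}$. Let $\mu$ be the law of $X_{(0)}$ and $\|\cdot\|_1$ the norm of $L^1(\mu)$. As in Section 4 of Younso (2020), $\mathcal E^l$ carries the metric $\max_j d(x_j,z_j)$. The closed ball with centre $x$ and radius $b$ is denoted by $B_x$.

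The pairs $(X_{(i)},Y_i)$ are observed on a deterministic set $\mathcal J_n$ of $n$ sites, of any shape. The rule is
$$g_n(x)=\mathbb 1\Big\{\sum_{i\in\mathcal J_n}(2Y_i-1)\mathbb 1_{\{X_{(i)}\in B_x\}}>0\Big\}. \tag{2.1}$$
Let $L_n$ be its error probability, given the data, on an independent copy of $(X_{(0)},Y_0)$. Let $L^*(\nu)$ and $L^*_\infty$ be the Bayes risks for predicting $Y_0$ from $X_\nu$ and from $(X_i)_{i\ne0}$. By martingale convergence, $L^*(\nu_r)\downarrow L^*_\infty$. We call the rule *consistent* if $\mathbb EL_n\to L^*_\infty$.

Define
$$m_n(x)=\mathbb E(2Y_0-1\mid X_{(0)}=x),\qquad Ah(x)=\frac1{\mu(B_x)}\int_{B_x}h\,d\mu .$$
Let $\hat m_n(x)$ be the sum in (2.1) divided by $n\mu(B_x)$, so that $\mathbb E\hat m_n=Am_n$.

Draw a test point $x$ from $\mu$, and then a *voter* $z$ from $\mu$ conditioned on $B_x$. By Fubini's theorem, the law $Q=Q_n$ of the voter and its density $D=D_n$ with respect to $\mu$ satisfy
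$$\int Ah\,d\mu=\int h\,dQ,\qquad D(z)=\int_{B_z}\frac{\mu(dx)}{\mu(B_x)}. \tag{2.2}$$
Bounding $D$ is a classical step in fixed dimension (Devroye and Wagner (1980); see also Aldaz (2019)). Here its distribution under $Q$ is what matters.

## 3 General assumptions and main results

Fix $\theta>N$. A field is called *$\theta$-mixing* if the $\sigma$-fields it generates on finite sets $E,E'$ satisfy
$$\alpha(\mathcal B(E),\mathcal B(E'))\le C\min\{|E|,|E'|\}\operatorname{dist}(E,E')^{-\theta}, \tag{3.1}$$
where $\alpha$ is the strong mixing coefficient. A labelling is $\theta$-mixing if $\{(X_i,Y_i)\}$ is. This is the condition used by Younso (2020).

Let $\pi_i=\mathbb P(Y_i=1\mid X_j,\ j\in\mathbb Z^N)$. A labelling is *$\theta$-regular* if the enlarged field $\{(X_i,Y_i,\pi_i)\}$ is $\theta$-mixing. When the complete image, including the missing curve, determines the labels, we have $\pi_i=Y_i$ and the two notions coincide.

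**Assumption 1.** There are $a_n>0$ such that
$$\mu\{x:\mu(B_x)<a_n\}\to0,\qquad \frac l{na_n}\min\{\|D\|_\infty,\,1/a_n\}\to0 .$$

**Assumption 2.** The space $\mathcal E$ is normed and $X_i=f_{Z_i}+\varepsilon_i$, where:

(i) $\{\varepsilon_i\}$ is a centred stationary Gaussian field in a subspace $V$ of finite dimension $p\ge1$. Coordinates in $V$ are chosen so that the uniform law on its unit ball $K$ has identity covariance.

(ii) For some $\lambda>0$, the covariances $R(v)=\mathbb E\varepsilon_v\varepsilon_0^\top=\int_{[0,1]^N}e^{2\pi\mathrm i v\cdot\omega}S(\omega)\,d\omega$ satisfy
$$\lambda I\le S\le\lambda^{-1}I,\qquad \sum_{|v|\ge t}\|R(v)\|\le Ct^{-\theta}.$$

(iii) The curves $f_1,\dots,f_M$ are distinct modulo $V$. The field $\{Z_i\}$ is stationary, finitely dependent and independent of $\{\varepsilon_i\}$.

Under Assumption 2 we put
$$\gamma=\frac14\int_{[0,1]^N}\operatorname{tr}\big(S(\omega)^{-2}\big)\,d\omega .$$

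**Remark 3.1.** Assumption 1 says that the windows are well filled, and it replaces the condition on covering numbers. Assumption 2 has the form of the simulation model of Younso (2020), and allows $M=1$. Under it, $X_i$ determines $(Z_i,\varepsilon_i)$. For small $b$, a window fixes $Z_\nu$ and confines $\varepsilon_\nu$ to a translate of $(bK)^\nu$.

The lemmas use the annulus
$$W=\Lambda_{r-s}\setminus\Lambda_s,\qquad s=\lfloor r/\log^2r\rfloor .$$
It satisfies $|\nu\setminus W|=O(l/\log^2r)$, and $v+W\subset\nu$ for every $v\in\Lambda_s$.

**Lemma 3.1.** *Under Assumption 1, every $\theta$-mixing labelling satisfies*
$$\mathbb E\int\min\{1,|\hat m_n-Am_n|\}\,d\mu\to0 .$$

**Lemma 3.2.** *Let Assumption 1 hold. Suppose that, for every bounded Lipschitz function $h$ of finitely many curves, $h_n=\mathbb E(h\mid X_{(0)}=\cdot\,)$ satisfies*
$$\|Ah_n-h_n\|_1\to0. \tag{3.2}$$

(a) *If the variables $D_n(X_{(0)})$ are uniformly integrable, the rule is consistent for every $\theta$-mixing labelling.*

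(b) *Suppose there are $\theta'<\theta$ and functions $D'_n$ of the coordinates in $W$ with $0\le D'_n\le r^{\theta'}$ and $\|D_n-D'_n\|_1\to0$. Then the rule is consistent for every $\theta$-regular labelling.*

**Lemma 3.3.** *Suppose that $\alpha(\sigma(X_E),\sigma(X_{E'}))\le C\operatorname{dist}(E,E')^{-\theta}$ for all finite $E,E'$. Let $\theta'>\theta$ and $c_0>0$. Suppose that for infinitely many $n$ there is a set $H_n\subset\mathcal E^W$ with*
$$\mathbb P(X_W\in H_n)\le r^{-\theta'},\qquad c_n:=\min_{v\in\Lambda_s}Q\{z:z_{v+W}\in H_n\}\ge c_0 .$$
*Then, for every $\delta>0$, there are a subsequence $(n_k)$ of these indices, with radii denoted $r_k$, and sets $F_k\subset\mathcal E^{\nu_{r_k}}$ with the following properties. Call a site $i$ marked if $X_{i+\nu_{r_k}}\in F_k$ for some $k$.*

(a) *We have $Q_{n_k}(F_k)\ge\max\{c_0/2,\ 2c_{n_k}-1\}$ and $\mathbb P(0\text{ is marked})\le\delta$.*

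(b) *Give marked sites the label $0$ and the other sites independent Bernoulli$(u)$ labels. For every $u\in[0,1]$, this labelling is $\theta$-regular.*

**Lemma 3.4.** *Let Assumption 2 hold, and let $\Sigma$ be the covariance matrix of $\varepsilon_\nu$. Let $\Pi$ be the joint law of the noise vectors of the test point and the voter. Let $\tilde\Pi$ be the law of $(\tilde\varepsilon+U,\tilde\varepsilon)$, where $\tilde\varepsilon\sim\mathcal N(0,\Sigma-b^2I)$ and $U$ is independent and uniform on $(bK)^\nu$. There are $b_0,C>0$, independent of $r$, such that the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(\Pi\,\|\,\tilde\Pi)\le Clb^6\qquad\text{for } b\le b_0 .$$

We can now state the main results. The first uses the sample size condition
$$\limsup_{n\to\infty}\frac{p\,l\log(1/b)}{\log n}<1. \tag{3.3}$$

**Theorem 3.1 (Gaussian noise).** *Let Assumption 2 hold, and put $\tau=\limsup_n\gamma\,lb^4/\log r$.*

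(a) *If (3.3) holds and $lb^4$ is bounded, the rule is consistent for every $\theta$-mixing labelling.*

(b) *If (3.3) holds and $\tau<\theta$, the rule is consistent for every $\theta$-regular labelling.*

(c) *If $\tau>\theta$, then for every $\delta>0$ there is a $\theta$-regular labelling, determined by the curves, with $L^*_\infty=0$ and $\limsup_n\mathbb EL_n\ge1-\delta$.*

Part (c) has no condition on the sample size. Condition (3.3) alone would allow any $l=o(\log n)$, provided $b\to0$ slowly. The true range is smaller.

**Corollary 3.1 (Largest vicinity).** *Let Assumption 2 hold, and put $\chi=\limsup_n l\log\log n/\log n$. If $\chi<4/p$, the bandwidth $b=l^{-1/4}$ gives consistency for every $\theta$-mixing labelling. If $\chi>4/p$, no sequence $b_n\to0$ does.*

**Theorem 3.2 (Independent curves).** *Let the $X_i$ be independent, with any common law on $\mathcal E$, and let Assumption 1 hold. Put*
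$$\tau=\inf\{t>0:\ Q_n(D_n>r_n^{\,t})\to0\},\qquad\inf\emptyset=\infty .$$
*If $\tau<\theta$, the rule is consistent for every $\theta$-regular labelling. If $\tau>\theta$, it is inconsistent for some $\theta$-regular labelling.*

A field is *1-dependent* if its restrictions to sets at distance at least 2 are independent.

**Theorem 3.3 (No safe schedule).** *For every schedule with $l=o(\log n)$, there are a compact set $\mathcal E\subset C[0,1]$ and a stationary 1-dependent field $\{(X_i,Y_i)\}$, with independent curves, such that:*

(a) *Assumptions 1–3 of Younso (2020) (total boundedness, local dependence and Lebesgue differentiation) hold for every fixed vicinity;*

(b) *$\mathcal E^{l_n}$ is covered by $n^{o(1)}$ open balls of radius $b_n/2$;*

(c) *$L^*(\nu)\le1/3$ for every vicinity, but $\limsup_n\mathbb EL_n\ge2/5$.*

**Remark 3.2.** In the positive half of Theorem 3.2, regularity cannot be replaced by mixing; see Remark 5.1. We do not know whether it can in Theorem 3.1(b). For Gaussian noise and general $\theta$-mixing labellings, parts (a) and (c) therefore leave a factor $\log r$ undecided, which does not affect Corollary 3.1. We do not treat the case $\tau=\theta$ or data-dependent schedules.

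## 4 Examples

**Curves shifted by scalar noise.** In the simulations of Younso (2020), $\mathcal E=L^1[0,1]$ and $V$ consists of the constant functions. The uniform law on $[-1,1]$ has variance $1/3$. Scalar noise with spectral density $S_0$, satisfying Assumption 2, therefore has
$$\gamma=\frac1{36}\int S_0^{-2}.$$
For standard white noise the boundary is $lb^4=36\,\theta\log r$. By Jensen's inequality, spatial correlation at the same variance can only lower it. The largest usable vicinity has $(4+o(1))\log n/\log\log n$ sites. These statements concern the worst labelling, and a particular labelling may allow more.

**Independent curves.** Let $\mu_0$ be the law of one curve and $w_b$ the density (2.2) for a single site. Then $D(z)=\prod_jw_b(z_j)$. Suppose that $\sup_b\|w_b\|_\infty<\infty$, as is the case in finite dimension, and put $\kappa(b)=\int w_b\log w_b\,d\mu_0$.

On bounded intervals, $w\log^2w\le C(w\log w-w+1)$. Under $Q$, the variable $\log D$ thus has mean $l\kappa(b)$ and variance at most $Cl\kappa(b)$. Chebyshev's inequality gives
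$$\tau=\limsup_n\, l\kappa(b)/\log r .$$

For the uniform law on $[0,1]$, the function $w_b$ differs from 1 only within $2b$ of the endpoints. By scaling, $\kappa(b)$ is a positive multiple of $b$ for small $b$. The critical quantity is then $lb$ instead of $lb^4$. For Haar measure on a compact group with an invariant metric, $w_b\equiv1$ and the obstruction disappears.

## 5 Proofs

Positive constants $c,C$ do not depend on $n$. We use four published facts.

**(F1)** If $U,U'$ are bounded random elements of a separable Hilbert space, then
$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le C\alpha(\sigma(U),\sigma(U'))\|U\|_\infty\|U'\|_\infty,$$
with an absolute constant (Dehling and Philipp (1982)).

**(F2)** For a probability density $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\ge cI$, we have $\operatorname{var}F\le c^{-1}\mathbb E|\nabla F|^2$ (Brascamp and Lieb (1976)).

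**(F3)** The maximal correlation of two jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov (1960)).

**(F4)** Let $\Sigma_G$ be the covariance matrix of $\varepsilon_G$. For continuous $F$ on $[\lambda,\lambda^{-1}]$, we have $|\Lambda_r|^{-1}\operatorname{tr}F(\Sigma_{\Lambda_r})\to\int\operatorname{tr}F(S)$. This is Szegő's theorem in the multilevel block form of Tilli (1998).

**Proof of Lemma 3.1.** Let $G=\{x:\mu(B_x)\ge a_n\}$, and define random elements of $L^2(\mu)$ by
$$\Phi_i(x)=(2Y_i-1)\mathbb 1_G(x)\mathbb 1_{\{X_{(i)}\in B_x\}}/\mu(B_x).$$
Almost surely, $\|\Phi_i\|^2\le v_n:=a_n^{-1}\min\{\|D\|_\infty,a_n^{-1}\}$. The element $\Phi_i$ depends only on the field in $i+\Lambda_r$. For $|i-j|>4r$, the mixing coefficient of $\Phi_i$ and $\Phi_j$ is thus at most $Cl|i-j|^{-\theta}$. Since $\theta>N$, the sum of the coefficients over all $j$ is at most $Cl$. By (F1),
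$$\mathbb E\int_G(\hat m_n-Am_n)^2d\mu\le Clv_n/n\to0 .$$
Since $\mu(G^c)\to0$, the lemma follows. □

**Proof of Lemma 3.2.** Where $g_n$ differs from the Bayes rule for $\nu$, we have $|m_n|\le|\hat m_n-m_n|$. Hence
$$0\le L_n-L^*(\nu)\le\int\min\{1,|\hat m_n-m_n|\}\,d\mu .$$
By Lemma 3.1, it suffices to show that $\|Am_n-m_n\|_1\to0$.

Fix $\delta>0$. Choose a Lipschitz function $h$ of some $X_{\Lambda_k}$, with $|h|\le1$, such that $\zeta=|2\pi_0-1-h|$ has mean at most $\delta$. We have $|m_n-h_n|\le\mathbb E(\zeta\mid X_{(0)}=\cdot\,)$. By (2.2),
$$\|Am_n-m_n\|_1\le\mathbb E[\zeta D(X_{(0)})]+\|Ah_n-h_n\|_1+\delta .$$
The middle term tends to zero by (3.2).

In case (a), the first term is at most $t\delta+2Q(D>t)$ for every $t$. Let $n\to\infty$, then $\delta\to0$, then $t\to\infty$.

In case (b), $\zeta$ is a function of the enlarged field on the fixed set $\Lambda_k$, which is at distance at least $s-k$ from $W$. By (3.1) and (F1),
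$$\mathbb E[\zeta D(X_{(0)})]\le2\|D-D'\|_1+\delta\|D'\|_1+C|\Lambda_k|\,r^{\theta'}(s-k)^{-\theta}=\delta+o(1).$$
Let $\delta\to0$. □

**Proof of Lemma 3.3.** Let $\phi(z)$ be the proportion of $v\in\Lambda_s$ for which $z_{v+W}\in H_n$, and put $F=\{\phi\ge c_0/2\}$. Then
$$c_n\le\int\phi\,dQ\le Q(F)+\tfrac{c_0}2\,(1-Q(F)),$$
which gives both lower bounds on $Q(F)$.

If $X_{(i)}\in F$ for some $i\in\Lambda_{3r}$, then at least $c_0|\Lambda_s|/2$ sites $j\in\Lambda_{4r}$ satisfy $X_{j+W}\in H_n$. By Markov's inequality, for large $n$,
$$\mathbb P(\exists\, i\in\Lambda_{3r}:X_{(i)}\in F)\le C(r/s)^Nr^{-\theta'}\le r^{-\theta}. \tag{5.1}$$
Choose $(n_k)$ so that (5.1) holds, $r_{k+1}\ge2r_k$ and $\sum_kr_k^{-\theta}\le\delta$. Let $F_k$ be the corresponding sets. This proves (a).

For (b), write $Y_i=\xi_i\mathbb 1\{i\text{ unmarked}\}$, where the $\xi_i$ are independent Bernoulli$(u)$ variables, independent of the curves. Then $\pi_i=u\mathbb 1\{i\text{ unmarked}\}$. Let $|E|\le|E'|$ and $t=\operatorname{dist}(E,E')$. Recompute $(Y_i,\pi_i)$ on $E\cup E'$ with two changes:

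- at $i\in E$, ignore the levels $k$ with $r_k>t/4$;
- at $i\in E'$, ignore the levels $k$ with $\operatorname{dist}(i,E)\le r_k+t/2$.

Every ignored pair $(i,k)$ has $r_k>t/4$ and $\operatorname{dist}(i,E)\le3r_k$. By (5.1), the probability that any value changes is at most
$$|E|\sum_{k:\,r_k>t/4}r_k^{-\theta}\le C|E|t^{-\theta}.$$

The recomputed field on $E$ depends on $\xi_E$ and on the curves within distance $t/4$ of $E$. On $E'$ it depends on $\xi_{E'}$ and on curves at distance more than $t/2$ from $E$. Integrate out the $\xi_i$ and apply the hypothesis on the curves, which extends to infinite sets by approximation. The two recomputed fields then have mixing coefficient at most $Ct^{-\theta}$. Together with the previous bound, this gives (3.1). □

**Proof of Lemma 3.4.**

*Step 1: a covariance bound.* Let $cI\le P'\le C_0I$, and let $u$ have density proportional to $\exp(h\cdot u-u^\top P'u/2)$ on $(bK)^\nu$. We claim that, for small $b$ and uniformly in $h$ and $r$,
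$$\operatorname{cov}(u)\le Cb^2I. \tag{5.2}$$
We use the Gaussian decoupling of Bauerschmidt and Bodineau (2019). Put $T=(C_0I-P')^{1/2}$ and $y=Tu+g$, where $g$ is an independent standard normal vector. The density of $(u,y)$ is proportional to
$$\exp\big((h+Ty)\cdot u-C_0|u|^2/2-|y|^2/2\big)\,\mathbb 1_{(bK)^\nu}(u).$$
Given $y$, the blocks $u_j$ are independent and bounded by $Cb$. Hence $\operatorname{cov}(u\mid y)\le Cb^2I$.

The negative log-density of $y$ has Hessian $I-T\operatorname{cov}(u\mid y)T\ge I/2$. The gradient of $\mathbb E(a\cdot u\mid y)$ is $T\operatorname{cov}(u\mid y)a$, whose norm is at most $Cb^2|a|$. By the conditional variance formula and (F2),
$$\operatorname{var}(a\cdot u)\le Cb^2|a|^2+Cb^4|a|^2 .$$
This proves (5.2).

*Step 2: the first marginals.* Let $\phi_b$ be the density on $\mathbb R^p$ of $(\lambda-b^2)^{1/2}g+bU_0$, where $g$ is standard normal and $U_0$ is independent and uniform on $K$. The first marginals of $\Pi$ and $\tilde\Pi$ are the convolutions of $\mathcal N(0,\Sigma-\lambda I)$ with $\phi_0^{\otimes l}$ and $\phi_b^{\otimes l}$. Their divergence is therefore at most $l\,\mathrm{KL}(\phi_0\|\phi_b)$. Consider
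$$\psi_b(x)=\frac{\phi_b(x)}{\phi_0(x)}=\Big(1-\frac{b^2}\lambda\Big)^{-p/2}\mathbb E\exp\Big(\frac{|x|^2}{2\lambda}-\frac{|x-bU_0|^2}{2(\lambda-b^2)}\Big).$$
This function is even in $b$ and equals 1 at $b=0$. Its second derivative in $b$ vanishes there, by the heat equation and $\operatorname{cov}(U_0)=I$.

The exponent is $O(|b|(1+|x|^2))$, and its first four derivatives in $b$ are $O(1+|x|^2)$. For small $b$, it follows that $|\partial_b^4\psi_b|+1/\psi_b\le Ce^{|x|^2/(8\lambda)}$. Taylor's formula gives
$$\mathrm{KL}(\phi_0\|\phi_b)\le\int\frac{(\psi_b-1)^2}{\psi_b}\,\phi_0\le Cb^8 .$$

*Step 3: the conditional laws.* Put $P=\Sigma^{-1}$ and $\Delta=(\Sigma-b^2I)^{-1}-P$, so that $0\le\Delta\le Cb^2I$. Given the first coordinate $x$, let $\rho_t$ have density proportional to $\exp(-z^\top(P+t\Delta)z/2)$ on $x+(bK)^\nu$. The conditional laws of the second coordinate under $\Pi$ and $\tilde\Pi$ are $\rho_0$ and $\rho_1$. As for any exponential family,
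$$\mathrm{KL}(\rho_0\|\rho_1)=\int_0^1(1-t)\operatorname{var}_{\rho_t}(z^\top\Delta z/2)\,dt .$$
With $z=x+u$, the quadratic form equals a constant plus $(\Delta x)\cdot u+u^\top\Delta u/2$. By (5.2), the linear term has variance at most $Cb^6|x|^2$. By (F2), the quadratic term has variance at most $C\mathbb E|\Delta u|^2\le Clb^6$.

Since $\mathbb E|\varepsilon_\nu|^2\le Cl$, the chain rule gives $\mathrm{KL}(\Pi\|\tilde\Pi)\le Clb^8+Clb^6$. □

**Proof of Theorem 3.1.**

*Step 1: preliminaries.* The density of $\varepsilon_\nu$ is at most $e^{Cl}$, so
$$\sup_x\mu(B_x)\le e^{Cl}b^{pl}. \tag{5.3}$$
With probability tending to one, $|\varepsilon_\nu|^2\le Cl$ and the value of $Z_\nu$ has probability at least $(2M)^{-l}$. In that case the window has measure at least $e^{-Cl}b^{pl}$.

The part of a window in the support of $\mu$ is covered by $5^{pl}$ sets of diameter at most $b$. Each contributes at most 1 to $D$ in (2.2), so $\|D\|_\infty\le5^{pl}$. Since (3.3) forces $l=o(\log n)$, it implies Assumption 1.

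Let $\tilde Q$ be the product of the law of $Z_\nu$ and $\mathcal N(0,\Sigma-b^2I)$. By Lemma 3.4,
$$\mathrm{KL}(Q\|\tilde Q)\le Clb^6. \tag{5.4}$$

For $G=\nu$ or $G=W$, let $\ell_G$ be the log-density of $\mathcal N(0,\Sigma_G-b^2I)$ with respect to $\mathcal N(0,\Sigma_G)$. Let $t_j$ be the eigenvalues of $\Sigma_G^{-1}$. Under the first of these two laws, $\ell_G$ is distributed as
$$\kappa_G-\frac{b^2}2\sum_jt_j(g_j^2-1),\qquad \kappa_G=-\frac12\sum_j\{\log(1-b^2t_j)+b^2t_j\}, \tag{5.5}$$
with independent standard normal $g_j$. The set $G$ differs from $\Lambda_r$ by $o(l)$ sites. Eigenvalue interlacing and (F4) therefore give
$$\kappa_G=\frac{b^4}4\sum_jt_j^2+O(lb^6)=(\gamma+o(1))\,lb^4. \tag{5.6}$$

*Step 2: condition (3.2).* In (a) and (b) we have $lb^4=O(\log r)$, and hence $lb^6\to0$. By Pinsker's inequality, $\Pi-\tilde\Pi\to0$ in total variation. In particular $\|D-\tilde D\|_1\to0$, where $\tilde D=e^{\ell_\nu}$.

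Write $\mathbb E(\varepsilon_0\mid\varepsilon_\nu)=\Gamma\varepsilon_\nu$. The Hilbert–Schmidt norm satisfies $\lambda\|\Gamma\|_{\rm HS}^2\le\mathbb E|\varepsilon_0|^2$. The residual $\varepsilon_0-\Gamma\varepsilon_\nu$ is independent of $\varepsilon_\nu$ and of $Z$. If $Z_\nu$ is fixed and $\varepsilon_\nu$ moves by $u\in(bK)^\nu$, then $h_n$ therefore changes by at most $C(b+|\Gamma u|)$. Under $\tilde\Pi$ we have $\mathbb E|\Gamma U|^2=b^2\|\Gamma\|^2_{\rm HS}\to0$. Since $h_n$ is bounded, (3.2) follows.

*Step 3: part (a).* By (5.6), $\int\tilde D\log\tilde D\,d\mu=\kappa_\nu$ is bounded. The densities $\tilde D$, and hence the densities $D$, are uniformly integrable. Apply Lemma 3.2(a).

*Step 4: part (b).* Take $\tau<\theta'<\theta$. The variance in (5.5) is $O(\log r)$, so (5.6) and Chebyshev's inequality give $\tilde Q(\tilde D>r^{\theta'})\to0$.

Let $J$ be the projection on the coordinates in $W$, and let $P,\Delta$ be as in the proof of Lemma 3.4. Let $\hat D$ be the density of $\mathcal N(0,(P+J\Delta J)^{-1})$ with respect to $\mathcal N(0,\Sigma)$. It depends only on the coordinates in $W$.

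The matrix $\Delta-J\Delta J$ has norm $O(b^2)$ and rank at most $2p|\nu\setminus W|$. All the precision matrices involved lie between $cI$ and $CI$. The formula for the divergence of two Gaussian laws and Pinsker's inequality give
$$\|\tilde D-\hat D\|_1^2\le C\|\Delta-J\Delta J\|_{\rm HS}^2\le Clb^4/\log^2r\to0 .$$
For $D'=\min\{\hat D,r^{\theta'}\}$ we obtain
$$\|D-D'\|_1\le\|D-\tilde D\|_1+\tilde Q(\tilde D>r^{\theta'})+\|\tilde D-\hat D\|_1\to0 .$$
Apply Lemma 3.2(b).

*Step 5: the labelling for part (c).* Choose $\eta\in(0,1)$ and $\theta'>\theta$ such that $(1-\eta)\gamma lb^4\ge\theta'\log r$ along a subsequence. On this subsequence put
$$H_n=\{\ell_W\ge(1-\eta)\gamma lb^4\}.$$
Since $\mathbb Ee^{\ell_W(\varepsilon_W)}=1$, we have $\mathbb P(X_W\in H_n)\le r^{-\theta'}$.

The centred term in (5.5) has moment generating function at most $\exp(Ct^2lb^4)$ for $|t|\le1$. By stationarity, (5.6) and Chernoff's bound, $\tilde Q(z_{v+W}\notin H_n)\le e^{-clb^4}$ for all $v\in\Lambda_s$. Every event $O$ satisfies $Q(O)\log(1/\tilde Q(O))\le\mathrm{KL}(Q\|\tilde Q)+\log2$. By (5.4),
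$$1-c_n\le\frac{Clb^6+\log2}{c\,lb^4}\to0 .$$

Let $t=\operatorname{dist}(E,E')$ exceed the dependence range of $Z$. Integrating out $Z$ and using (F3), we see that the maximal correlation of $X_E$ and $X_{E'}$ is at most
$$\lambda^{-1}\sum_{|v|\ge t}\|R(v)\|\le Ct^{-\theta}. \tag{5.7}$$
Thus Lemma 3.3 applies, with $c_0=1/2$ and $u=1$. The resulting label $Y_0$ is a function of $(X_i)_{i\neq0}$, so $L^*_\infty=0$. Moreover $\mathbb P(Y_0=1)\ge1-\delta$ and $Q_{n_k}(F_k)\to1$. By (2.2), $\mu\{A\mathbb 1_{F_k}<3/4\}\to0$ along $(n_k)$.

*Step 6: the rule answers $0$.* Let $n=n_k$ and $e(x)=n\mu(B_x)$. The sum in (2.1) is at most
$$\sum_{i\in\mathcal J_n}\mathbb 1_{\{X_{(i)}\in B_x\}}\big(1-2\cdot\mathbb 1_{F_k}(X_{(i)})\big).$$
If $A\mathbb 1_{F_k}(x)\ge3/4$, this has mean at most $-e(x)/2$. By (5.7), its variance is at most $Cle(x)$. An empty window also gives the answer $0$. For such $x$, therefore,
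$$\mathbb P(g_n(x)=1)\le\min\{e(x),\,Cl/e(x)\}.$$
It remains to show that $\mu\{1/l\le e\le l^2\}\to0$.

Given $Z_\nu$, the variable $\log e(X_{(0)})$ is a constant plus $\Psi(\varepsilon_\nu)$, where
$$\Psi(x)=\log\int_{(bK)^\nu}e^{-(x+u)^\top P(x+u)/2}\,du .$$
The function $\Psi$ is even, and (5.2) gives $\nabla^2\Psi=-P+P\operatorname{cov}(u)P\le-cI$. Its radial derivative at $x$ is thus at most $-c|x|$.

Given the direction of $\varepsilon_\nu$, its length is a chi variable with $pl$ degrees of freedom, multiplied by a factor between $c$ and $C$. This length has a uniformly bounded density, and exceeds $c'\sqrt l$ with probability tending to one. The probability that $\Psi(\varepsilon_\nu)$ lies in a given interval of length $3\log l$ is therefore at most $o(1)+C\log l/\sqrt l$, uniformly in the interval.

Hence $\mathbb E\mu\{g_{n_k}=1\}\to0$, and $\liminf_k\mathbb EL_{n_k}\ge1-\delta$. □

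**Proof of Corollary 3.1.** If $\chi<4/p$ and $b=l^{-1/4}$, then eventually $pl\log(1/b)\le(p/4)\,l\log\log n$. So (3.3) holds and Theorem 3.1(a) applies.

Let $\chi>4/p$. Then $(p/4)\,l\log l\ge(1+c)\log n$ along a subsequence. If $\tau>\theta$, apply Theorem 3.1(c). Otherwise $lb^4=O(\log l)$, so $\log(1/b)\ge(1/4-o(1))\log l$. By (5.3), $n\sup_x\mu(B_x)\to0$ along the subsequence. The window is then empty with probability tending to one, and the labelling $Y\equiv1$ is misclassified. □

**Proof of Theorem 3.2.** With $\mu_0$ and $w_b$ as in Section 4, put $D_G=\prod_{j\in G}w_b(z_j)$ and $a=\int\sqrt{w_b}\,d\mu_0\le1$. The measure $Q$ is a product of identical factors, and $\int D_G^{-1/2}dQ=a^{|G|}$. If $a^l\ge r^{-C}$ for some fixed $C$, then $a^{|\nu\setminus W|}\to1$. The Hellinger bound on total variation then gives
$$\|D-D_W\|_1=\|D_{\nu\setminus W}-1\|_1\le2\big(1-a^{2|\nu\setminus W|}\big)^{1/2}\to0. \tag{5.8}$$

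Suppose that $\tau<\theta'<\theta$. Then $Q(D>r^{\theta'})\to0$, so eventually $a^l\ge r^{-\theta'/2}/2$, and (5.8) holds. Hence $D'=\min\{D_W,r^{\theta'}\}$ satisfies $\|D-D'\|_1\to0$. By independence, $h_n$ is eventually a fixed Lipschitz function, so (3.2) holds. Apply Lemma 3.2(b).

Suppose now that $\theta<\theta'<\theta_1<\tau$. Along a subsequence, $Q(D>r^{\theta_1})\ge2c_0$ for some $c_0>0$. After passing to a further subsequence, one of two cases holds.

- If $a^l\ge r^{-2\theta_1}$, then (5.8) gives $Q(D_{\nu\setminus W}>2)\to0$.
- If $a^l<r^{-2\theta_1}$, then $|W|\ge l/2$ gives $Q(D_W\le r^{\theta'})\le r^{\theta'/2}a^{|W|}\to0$.

In both cases, eventually $Q(D_W>r^{\theta'})\ge c_0$, and the same bound holds for the translates $v+W$, $v\in\Lambda_s$. Markov's inequality gives $\mu(D_W>r^{\theta'})\le r^{-\theta'}$. Apply Lemma 3.3 with $H_n=\{D_W>r^{\theta'}\}$ and $\delta=2u-1=c_0/8$.

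For $n=n_k$ we have $m_n\le c_0/8-\mathbb 1_{F_k}$ and $\int A\mathbb 1_{F_k}\,d\mu\ge c_0/2$. The set $\{A\mathbb 1_{F_k}\ge c_0/4\}$ therefore has measure at least $c_0/4$, and $Am_n\le-c_0/8$ on it. By Lemma 3.1, the rule answers $0$ with probability at least $c_0/4-o(1)$.

At an unmarked site, the label is 1 with conditional probability $u>1/2$ given the other curves. Hence
$$\liminf_k\mathbb EL_{n_k}-L^*_\infty\ge(2u-1)(c_0/4-\delta)>0 .\qquad□$$

**Proof of Theorem 3.3.** We hide the dependence with modular sums. This device is familiar from secret sharing and from constructions of bilaterally deterministic mixing sequences, such as that of Bradley (1986).

*The curves.* Choose $q_1<q_2<\cdots$ so large that
$$\sum_k\mathbb P\big(\mathrm{Bin}(|\nu_{q_k}|,1/3)>\tfrac25|\nu_{q_k}|\big)\le\tfrac1{10}.$$
Let $\mathcal E_k=\{-1,0,1\}\times(\mathbb Z/3\mathbb Z)^{\nu_{q_k}}$. Call the two components of a point its *digit* and its *key*. Let $d_k$ be the absolute difference of the digits when the keys agree, and 2 otherwise.

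Choose increasing $n_k$ such that $r_{n_k}\ge q_k$, the numbers $\beta_k=b_{n_k}$ satisfy $\beta_{k+1}\le\beta_k/4$, and
$$b_n\le4\beta_k\quad\Longrightarrow\quad l_n\sum_{j\le k}\log|\mathcal E_j|\le k^{-1}\log n. \tag{5.9}$$
This is possible because, for each $k$, the inequality on the right fails for only finitely many $n$.

Let $\mathcal E=\prod_k\mathcal E_k$, with metric $d=\sup_k\beta_kd_k$. This space is compact, and it embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem. Let the $X_i$ be independent with the uniform product law.

*Parts (a) and (b).* Total boundedness and the local dependence condition follow from compactness and independence. For any $b$, at most one $k$ satisfies $\beta_k\le b<2\beta_k$. A ball of radius $b$ is thus a union of at most three sets of diameter at most $b$, and $w_b\le3$. For a fixed vicinity, the averaging operators are therefore uniformly bounded on $L^1$. They converge to the identity on continuous functions, and hence on $L^1$. This proves (a).

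Let $k(n)$ be the largest $k$ with $b_n\le4\beta_k$, so that $k(n)\to\infty$. Fixing the levels up to $k(n)$ divides $\mathcal E^{l_n}$ into equally likely cells of diameter less than $b_n/2$. By (5.9), there are at most $n^{1/k(n)}$ cells. This proves (b), and also Assumption 1 with $a_n=n^{-1/k(n)}$.

*The labels.* Mark $i$ at level $k$ if more than $2/5$ of the level-$k$ digits in $i+\nu_{q_k}$ are zero. Let $k_i$ be the smallest level at which $i$ is marked, with $k_i=\infty$ if there is none. Write $K_{j,k}$ for the level-$k$ key of $X_j$, and put
$$S_{i,k}=\sum_{v\in\nu_{q_k}}K_{i+v,k}(v)\pmod 3 .$$
Let the $S_{i,\infty}$ be independent and uniform on $\mathbb Z/3\mathbb Z$, independently of the curves. Set $Y_i=\mathbb 1\{S_{i,k_i}=0\}$. Then $\mathbb P(Y_0=1)=1/3$, so $L^*(\nu)\le1/3$ for every $\nu$.

*The field is 1-dependent.* Let $E,E'$ be finite sets at distance at least 2, and put $G=E\cup E'$. Call $i\in G$ *readable* if $k_i<\infty$ and $i+\Lambda_{q_{k_i}}\subset G$. A cube contained in $G$ lies wholly in $E$ or wholly in $E'$. Since $k_i$ is the smallest marked level, $X_E$ determines which sites of $E$ are readable and what their labels are. The same holds for $E'$.

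If $i$ is not readable, then either $k_i=\infty$ or $S_{i,k_i}$ has a summand from a site outside $G$. Different sites use different summands. Given $X_G$ and all the digits, the unreadable labels are therefore independent Bernoulli$(1/3)$ variables.

Thus, given $X_G$, the vectors $Y_E$ and $Y_{E'}$ are independent, with laws depending only on $X_E$ and $X_{E'}$ respectively. Since $X_E$ and $X_{E'}$ are independent, the field is 1-dependent.

*Inconsistency.* Let $n=n_k$. A window fixes all levels below $k$ and the keys at level $k$. It lets each level-$k$ digit move by at most 1. Under $Q$, these digits are independent and equal zero with probability
$$\tfrac13\big(\tfrac12+\tfrac13+\tfrac12\big)=\tfrac49>\tfrac25 .$$
So the event $F_k$ that $0$ is marked at level $k$ satisfies $Q(F_k)\to1$, and $\mu\{A\mathbb 1_{F_k}<3/4\}\to0$.

The lower marks and $S_{0,k}$ are constant on a window. Suppose that $x$ has no lower mark and $A\mathbb 1_{F_k}(x)\ge3/4$. Then $Am_n(x)\ge1/2$ if $S_{0,k}(x)=0$, and $Am_n(x)\le-1/2$ otherwise.

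The test site has no mark at any level with probability at least $9/10$. On this event its label is $\mathbb 1\{S_{0,\infty}=0\}$. By Lemma 3.1, the rule answers $\mathbb 1\{S_{0,k}=0\}$ there, apart from an event of vanishing probability. These two indicators are independent of each other and of the marks, so they disagree with probability $4/9$. Hence
$$\liminf_k\mathbb EL_{n_k}\ge\tfrac9{10}\cdot\tfrac49=\tfrac25 .\qquad□$$

**Remark 5.1.** A variant shows that Theorem 3.2 needs regularity. Add a fourth digit $*$, at distance 2 from the others. Give the three old digits equal probabilities with total $\sqrt{\log q_k}/|\nu_{q_k}|$. Mark a site when more than $2/5$ of the digits other than $*$ are zero. By the law of large numbers, the marking probabilities sum to at most $1/10$ if $q_k$ grows fast enough, and still $Q(F_k)\to1$.

Take $\beta_k=4^{-k}$ and $(r_n,b_n)=(q_{k(n)},\beta_{k(n)})$, where $k(n)\to\infty$ so slowly that Assumption 1 holds. The proofs of 1-dependence and inconsistency are unchanged. Now $\log D$ is at most $\log(4/3)$ times the number of digits other than $*$ at level $k(n)$. This number has $Q$-mean $\sqrt{\log r}$, so $\tau=0$.

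## References

Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Annals of the Institute of Statistical Mathematics* **58**, 619–633.

Aldaz, J. M. (2019). Boundedness of averaging operators on geometrically doubling metric spaces. *Annales Academiae Scientiarum Fennicae Mathematica* **44**, 497–503.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* **276**, 2582–2588.

Biau, G. and Cadre, B. (2004). Nonparametric spatial prediction. *Statistical Inference for Stochastic Processes* **7**, 327–349.

Bradley, R. C. (1986). A bilaterally deterministic ρ-mixing stationary random sequence. *Transactions of the American Mathematical Society* **294**, 233–241.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22**, 366–389.

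Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability* **10**, 689–701.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics* **8**, 231–239.

Hong, S. Y. and Linton, O. (2016). Asymptotic properties of a Nadaraya–Watson type estimator for regression functions of infinite order. arXiv:1604.06380.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* **5**, 204–208.

Levina, E. and Bickel, P. J. (2006). Texture synthesis and nonparametric resampling of random fields. *The Annals of Statistics* **34**, 1751–1773.

Linton, O. and Sancetta, A. (2009). Consistent estimation of a general nonparametric regression function in time series. *Journal of Econometrics* **152**, 70–78.

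Morvai, G., Yakowitz, S. and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *The Annals of Statistics* **24**, 370–379.

Preiss, D. (1981). Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae* **22**, 181–193.

Tilli, P. (1998). A note on the spectral distribution of Toeplitz matrices. *Linear and Multilinear Algebra* **45**, 147–159.

Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.

Younso, A. (2017). On the consistency of a new kernel rule for spatially dependent data. *Statistics & Probability Letters* **131**, 64–71.

Younso, A. (2020). Nonparametric discrimination of areal functional data. *Brazilian Journal of Probability and Statistics* **34**, 112–126.
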